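# Elastic-Mode Algorithms for Mathematical Programs with Equilibrium Constraints under the Guignard Condition: Finite Termination and Strong Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong stationarity is a necessary optimality condition for a mathematical program with equilibrium constraints (MPEC), for every objective, exactly when the Guignard constraint qualification holds. Global convergence theorems that deliver strong stationarity without combinatorial search have assumed much more, usually linear independence. We close this gap in three settings. For twice continuously differentiable constraints of constant rank, we prove that the second-order points of the elastic-mode formulation near a feasible point are exactly feasible, for all objectives and all large penalty parameters, if and only if the Guignard condition holds there. When the constraints other than orthogonality define a polytope, the Guignard condition holds at its feasible vertices, and a feasible point is known, we give an explicit penalty parameter and a gradient method that reaches an ε-stationary feasible point in $O(\epsilon^{-2})$ iterations. Without the Guignard condition this task is NP-hard. For continuously differentiable constraints with a piecewise error bound, we give a method based on linear programs whose bounded, asymptotically feasible iterates accumulate only at points that are strongly stationary or violate the Guignard condition.

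**Key words.** Equilibrium constraints, complementarity constraints, elastic mode, Guignard constraint qualification, strong stationarity, finite termination.

**AMS subject classifications** 49M37, 65K05, 90C30, 90C33, 90C60

## 1. Introduction

The problem studied in this paper is the MPEC

$$\min_x f(x)\quad\text{subject to}\quad g(x)\ge 0,\qquad 0\le G^Tx\perp H^Tx\ge 0. \tag{1}$$

Here $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^p$, and the columns $G_i,H_i$ ($i=1,\dots,m$) are $2m$ distinct coordinate vectors. An equation is entered in $g$ as two inequalities. The data are $C^2$ unless stated otherwise. We write

$$q(x)=(G^Tx)^T(H^Tx).$$

The strongest standard multiplier condition for (1) is strong stationarity [22], which is the KKT condition for the nonlinear program obtained by writing orthogonality as $q(x)\le0$. It is necessary for optimality, for all objectives, precisely under the Guignard constraint qualification [11, 13].

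Convergence theory has not reached this boundary. Regularization, penalty, and active-set methods yield strong stationarity under the linear independence condition MPEC-LICQ or variants of it, often with further hypotheses [6, 12, 23]. Otherwise the usual conclusions are C-, M-, or Q-stationarity [4, 8, 14, 24]. These allow feasible descent directions, and imply strong stationarity only under special conditions [9]. Descent directions can be excluded by solving linear programs with complementarity constraints [16], which are NP-hard, or by sampling among exponentially many pieces, as in [18]. Can strong stationarity be obtained without such a search whenever it is a necessary condition?

We answer this question, under the regularity assumptions specified below, by means of the elastic-mode formulation of Anitescu, Tseng, and Wright [6] (see also [5]). For $c>0$ and a fixed $\bar\zeta>0$, it is

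$$\mathrm{PF}(c):\quad \min_{x,\zeta}\ f(x)+c\zeta+cq(x)\quad\text{subject to}\quad g(x)\ge-\zeta e,\ \ 0\le\zeta\le\bar\zeta,\ \ G^Tx\ge0,\ \ H^Tx\ge0. \tag{2}$$

Their Theorem 4 shows that, near a feasible point satisfying MPEC-LICQ, second-order points of PF$(c)$ are exactly feasible once $c$ is large. The proof uses linear independence to build a direction of negative curvature of $q$. Our starting point is that such directions exist on every relevant face of the linearized cone *if and only if* the Guignard condition holds (Lemma 1).

Section 3 contains the convergence results.

- In Subsections 3.1 and 3.2, for constraints of constant rank, we prove that the finite termination property is equivalent to the Guignard condition.
- In Subsection 3.3, we show that these conditions keep the penalty parameter of the inexact algorithm in [6] bounded, provided that the iterates are bounded and asymptotically feasible and the tolerances are suitably ordered. Finding conditions for such boundedness was left open in [6, Subsection 3.5].
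- In Subsection 3.4, for polytopes, we obtain explicit bounds on the penalty parameter and the iteration count. They are polynomial in the dimension for 0/1 polytopes.
- In Subsection 3.5, we replace constant rank by a piecewise error bound and use only first derivatives and linear programs.

Section 4 describes degenerate problem classes that are covered, and shows what fails when the main hypotheses are removed. The paper is theoretical and reports no computations.

Throughout, $\|\cdot\|$ is the Euclidean norm and $e$ is a vector of ones.

## 2. Assumptions and Background

We recall the optimality conditions for (1) in Subsection 2.1 and those for (2) in Subsection 2.2. Subsection 2.3 links the Guignard condition to the curvature of $q$.

### 2.1. Stationarity and Constraint Qualifications for MPEC

Let $a_j(x)\ge0$ be the list of all inequalities in (1), consisting of the components of $g$ and the $2m$ bounds. We identify a bound with its coordinate. At a feasible point $x^*$, let

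- $\mathcal A$ be the set of $j$ with $a_j(x^*)=0$;
- $B$ be the set of biactive pairs, that is, of $i$ with $G_i^Tx^*=H_i^Tx^*=0$;
- $N\subset\mathcal A$ be the set of zero coordinates of the pairs outside $B$.

The vector $\nabla q(x^*)$ is positive on $N$ and zero elsewhere. Define the cones

$$L=\{d:\ \nabla a_j(x^*)^Td\ge0\ (j\in\mathcal A),\ \ d_j=0\ (j\in N)\},\qquad T=\{d\in L:\ q(d)=0\}.$$

On $L$ we have $q(d)=\sum_{i\in B}(G_i^Td)(H_i^Td)$, a sum of nonnegative terms.

**Definition 1.** A feasible point $x^*$ is *strongly stationary* if $\nabla f(x^*)^Td\ge0$ for all $d\in L$.

**Definition 2.** The *Guignard condition* holds at $x^*$ if $L=\operatorname{conv}T$, that is, if every element of $L$ is a finite sum of elements of $T$.

A *branch* is a polyhedron obtained by fixing one coordinate of each pair at zero and requiring the other to be nonnegative. Let $\mathcal C$ be the union of the branches, let $Z$ be the feasible set of (1), and let $v(x)=\max\{0,-g_1(x),\dots,-g_p(x)\}$.

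**Definition 3.** (a) The *constant rank condition* (MPEC-CRCQ) holds at $x^*$ if, for every $J\subset\mathcal A$, the rank of $\{\nabla a_j(x)\}_{j\in J}$ is constant near $x^*$.

(b) The *piecewise error bound* holds at $x^*$ if there is $\kappa\ge1$ such that $\operatorname{dist}(x,Z\cap P)\le\kappa v(x)$ for every branch $P\ni x^*$ and all $x\in P$ near $x^*$.

Condition (a) holds for all affine constraints and under MPEC-LICQ. We use the following known result [15, 3]: if a system of $C^2$ equations and inequalities has the constant rank property at a solution, then near that solution the distance to the solution set is at most a constant times the largest constraint violation. In particular, (a) implies (b). The MPEC Mangasarian–Fromovitz condition (MPEC-MFCQ) also implies (b).

The usual Guignard constraint qualification asks that $L$ be the closed convex hull of the tangent cone to $Z$. The following standard facts (compare [11, 13, 17]) relate it to Definition 2.

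**Proposition 1.** *The Guignard constraint qualification implies the Guignard condition, and the two are equivalent under the piecewise error bound. If the Guignard condition fails at $x^*$, there is a $C^1$ objective for which $x^*$ is a global minimizer of (1) but is not strongly stationary.*

*Proof.* The tangent cone lies in $T$, and $\operatorname{conv}T$ is closed because it is a finite sum of polyhedral cones. This gives the first implication.

If $d\in T$, then for small $t>0$ the point $x^*+td$ lies in a branch through $x^*$ and has violation $o(t)$. Under the error bound, $d$ is therefore tangent to $Z$.

Finally, if $L\ne\operatorname{conv}T$, some linear form $u^Td$ is nonnegative on $T$ but not on $L$. Then $-u$ is a regular normal to $Z$. By [21, Theorem 6.11], $u$ is the gradient at $x^*$ of a $C^1$ function minimized over $Z$ at $x^*$. ∎

### 2.2. Optimality Conditions for PF(c)

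Fix a constant $C\ge0$.

**Definition 4.** Let $\epsilon,\delta\ge0$. A pair $(x,\zeta)$ satisfying $G^Tx\ge0$, $H^Tx\ge0$, $0\le\zeta\le\bar\zeta$, and $g(x)+\zeta e\ge-\epsilon e$ is an *$(\epsilon,\delta)$-second-order point* of PF$(c)$ if there are $\lambda,\tau,\nu,\pi^-,\pi^+\ge0$ with

$$\|\nabla f(x)+c\nabla q(x)-\nabla g(x)\lambda-G\tau-H\nu\|_\infty\le\epsilon, \tag{3a}$$

$$|c-e^T\lambda-\pi^-+\pi^+|\le\epsilon,\qquad \zeta\pi^-+(\bar\zeta-\zeta)\pi^+\le\epsilon, \tag{3b}$$

$$|\lambda^T(g(x)+\zeta e)|\le\epsilon,\qquad \tau^TG^Tx\le\epsilon,\qquad \nu^TH^Tx\le\epsilon, \tag{3c}$$

and

$$d^T\Big(\nabla^2f(x)-\sum_i\lambda_i\nabla^2g_i(x)\Big)d+2cq(d)\ge-C\|d\|^2 \tag{3d}$$

for all $d$ orthogonal to the gradients of the bounds active at $x$ and of those $g_i$ with $|g_i(x)+\zeta|\le\delta$. When $\epsilon=\delta=C=0$, we speak of a *second-order point*.

This follows [6, Definitions 4, 6, and 7]. Every point admitted there is admitted here, with $\epsilon$ replaced by $3\epsilon$ because equations have been merged into $g$.

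If $x$ is feasible for (1) and (3a), (3c) hold with $\epsilon=\zeta=0$, then $x$ is strongly stationary [6, Theorem 2]. Indeed, on the cone $L$ at $x$ we have $(\nabla f+c\nabla q)^Td\ge0$ and $\nabla q^Td=0$.

### 2.3. Relating the Guignard Condition to Negative Curvature

For $N\subset J\subset\mathcal A$, consider the face

$$F_J=\{d\in L:\ \nabla a_j(x^*)^Td=0\ (j\in J)\}.$$

Part (a) of the next lemma is the familiar inheritance of convex hull descriptions by faces, as in disjunctive programming [7].

**Lemma 1.** *Suppose that the Guignard condition holds at $x^*$.*

*(a) Every element of $F_J$ is a sum of elements of $F_J\cap T$.*

*(b) Either $F_J\subset T$, or $q(d)<0$ for some $d\in\operatorname{span}F_J$.*

*If instead the Guignard condition fails, then $L$ has a face of the form $\operatorname{lin}L+\mathbb R_+r$ with $q(r)>0$, where $\operatorname{lin}L$ is the lineality space. Assertion (b) fails for this face.*

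*Proof.* Write $d\in F_J$ as $\sum_l d_l$ with $d_l\in T$. For $j\in J$, the numbers $\nabla a_j(x^*)^Td_l$ are nonnegative and sum to zero. Hence each $d_l$ lies in $F_J$, which proves (a).

Suppose also that $q(d)>0$. Since $q$ is a quadratic form and $q(d_l)=0$, we have $q(d)=\sum_{l<l'}q(d_l+d_{l'})$. Some term is positive, and for that term

$$q(d_l-d_{l'})=-q(d_l+d_{l'})<0.$$

This proves (b).

The polyhedral cone $L$ is the sum of $\operatorname{lin}L\subset T$ and its extreme rays modulo $\operatorname{lin}L$. If the Guignard condition fails, one of these rays has a generator $r\notin T$. Elements of $\operatorname{lin}L$ vanish on all active coordinates, so $q(w+tr)=t^2q(r)\ge0$ for $w\in\operatorname{lin}L$ and $t\in\mathbb R$. ∎

## 3. Global Convergence Results

We first analyze the algorithms of [6] without changing them. We then give two methods that need no second derivatives.

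### 3.1. A Feasibility Estimate for Inexact Second-Order Points

Without linear independence, the multipliers in Definition 4 need not be unique or bounded as $c\to\infty$. The proof below shows that they contribute only $o(c)$ to the relevant curvature. Constant rank is used in a related way in [2].

**Theorem 1.** *Let $x^*$ be feasible for (1) and satisfy MPEC-CRCQ and the Guignard condition. There are $\theta>0$ and $K$ such that every $(\epsilon,\delta)$-second-order point of PF$(c)$ with*

$$\|x-x^*\|\le\theta,\qquad c\ge1/\theta,\qquad \delta\le\theta,\qquad \epsilon\le\theta\delta$$

*satisfies*

$$\zeta+\max_i\min\{G_i^Tx,H_i^Tx\}\le K\delta. \tag{4}$$

*Proof.* Otherwise, for each $k$ there is a counterexample with $\theta=1/k$ and $K=k$. We suppress the index $k$ and show that the left side of (4) is $O(\delta)$ along a subsequence, which is a contradiction. Put $\Lambda=e^T\lambda$.

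*Step 1: $\zeta\to0$ and $\Lambda\le2c$.* From (3b),

$$\Lambda\zeta\ge c\zeta-(1+\bar\zeta)\epsilon. \tag{5}$$

Suppose that $\zeta$ stays away from zero on a subsequence. Since $g(x^*)\ge0$, we then have $g(x)+\zeta e\ge(\zeta/2)e$ for large $k$. Thus (3c) gives $\Lambda\zeta\le2\epsilon$, contradicting (5). So $\zeta\to0$. Now (3b) gives $\pi^+\to0$, and $\Lambda\le2c$ for large $k$.

*Step 2: the elastic variable and the pairs outside $B$.* Let $\ell=\zeta+\sum_{j\in N}x_j$. Consider the system consisting of all inequalities $a_j\ge0$ and the equations $x_j=0$, $j\in N$. By the constant rank error bound, it has a solution $x+u$ with $\|u\|=O(\ell+\epsilon)$.

By (3c), we have $\tau^TG^Tu\ge-\epsilon$ and $\nu^TH^Tu\ge-\epsilon$. Taylor's theorem, $g(x+u)\ge0$, (3c), and (5) give

$$\lambda^T\nabla g(x)^Tu\ \ge\ -\lambda^Tg(x)-O(c\|u\|^2)\ \ge\ c\zeta-O(\epsilon)-O(c\|u\|^2).$$

Let $\sigma>0$ be a lower bound for the entries of $\nabla q(x^*)$ on $N$. Since $u_j=-x_j$ on $N$,

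$$\nabla q(x)^Tu\le-\sigma\sum_{j\in N}x_j+o(1)\|u\|.$$

Taking the inner product of the vector in (3a) with $u/c$, we obtain

$$\zeta+\sigma\sum_{j\in N}x_j\le o(1)\|u\|+O(\epsilon/c)=o(1)(\ell+\epsilon).$$

Hence

$$\ell=O(\epsilon). \tag{6}$$

*Step 3: the nearly active constraints.* Let $J=\{j:a_j(x)\le\delta\}$, and pass to a subsequence on which $J$ is constant. By (6) and $\epsilon\le\delta/k$, for large $k$ we have

$$N\subset J\subset\mathcal A,\qquad |a_j(x)|\le\delta\quad(j\in J). \tag{7}$$

The set $J$ contains every constraint that restricts $d$ in (3d).

From (3c) and $g(x)+\zeta e\ge-\epsilon e$,

$$\sum_{i\notin J}\lambda_i(g_i(x)+\zeta)\le\epsilon(1+\Lambda).$$

If $\delta>0$, these multipliers therefore sum to at most $(1+2c)/k$, and each bound outside $J$ has a multiplier of at most $1/k$. If $\delta=0$, then $\epsilon=0$ and all these multipliers vanish. In both cases, the multipliers outside $J$ are $o(c)$.

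For $j\in J$, let $\mu_j$ be the multiplier of $a_j$, reduced by $c\,\partial_jq(x^*)$ when $j\in N$. Since $\nabla q(x)\to\nabla q(x^*)$, (3a) becomes

$$\sum_{j\in J}\mu_j\nabla a_j(x)=o(c). \tag{8}$$

*Step 4: $F_J\subset T$.* If not, Lemma 1(b) provides $d^*\in\operatorname{span}F_J$ with $q(d^*)<0$. By Lemma 4(b) in the appendix, there are $d\to d^*$ and bounded vectors $w$ with

$$\nabla a_j(x)^Td=0,\qquad d^T\nabla^2a_j(x)d=-\nabla a_j(x)^Tw\qquad(j\in J).$$

The direction $d$ is admissible in (3d). The bounds have zero Hessians, so by (8) the left side of (3d) equals

$$2cq(d)+\Big(\sum_{j\in J}\mu_j\nabla a_j(x)\Big)^Tw+o(c)=2cq(d^*)+o(c).$$

This tends to $-\infty$, contradicting (3d).

*Step 5: the pairs in $B$.* Let $i\in B$. One of the forms $G_i^Td$ and $H_i^Td$ vanishes identically on $F_J$. Otherwise both would be positive at the sum of two elements of $F_J$, contrary to Step 4. Lemma 4(c) and (7) now give $\min\{G_i^Tx,H_i^Tx\}=O(\delta)$. Together with (6), this completes the proof. ∎

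### 3.2. A Characterization of Finite Termination

**Theorem 2.** *Let $x^*$ be feasible for (1) and satisfy MPEC-CRCQ. The following are equivalent.*

*(i) The Guignard condition holds at $x^*$.*

*(ii) For every $C^1$ objective having $x^*$ as a local minimizer of (1), the point $x^*$ is strongly stationary.*

*(iii) For every $C^2$ objective, there are a neighborhood $U$ of $x^*$ and a threshold $c^*$ such that every second-order point of PF$(c)$ with $x\in U$ and $c\ge c^*$ has $\zeta=q(x)=0$.*

*If these conditions fail, there is an objective for which second-order points $(x_c,0)$ with $q(x_c)>0$ converge to $(x^*,0)$ as $c\to\infty$, and $x^*$ is not strongly stationary.*

*Proof.* The equivalence of (i) and (ii) follows from Proposition 1. Theorem 1 with $\epsilon=\delta=0$ shows that (i) implies (iii). It remains to construct the objective in the last assertion.

Take $r$ from Lemma 1, and put $J=\{j\in\mathcal A:\nabla a_j(x^*)^Tr=0\}\supset N$. Choose $i\in B$ with $G_i^Tr>0$ and $H_i^Tr>0$, and let $t(x)=G_i^Tx$. Let $S\subset J$ index a basis of the gradients in $J$ at $x^*$. Since $r$ is extreme modulo $\operatorname{lin}L$, adjoining $\nabla t$ gives a basis of the gradients in $\mathcal A$.

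Consider the manifold $\mathcal M=\{x:a_j(x)=0,\ j\in S\}$ near $x^*$. By Lemma 4(a), all $a_j$ with $j\in J$ vanish on $\mathcal M$. By the same lemma, each $a_j$ with $j\in\mathcal A\setminus J$ has the form $\varphi_j(t)$ there, with $\varphi_j(0)=0$ and $\varphi_j'(0)>0$. Consequently $q=Q(t)$ on $\mathcal M$, where $Q$ is $C^2$ and

$$Q(0)=Q'(0)=0,\qquad Q''(0)>0.$$

For large $c$, let $t_c>0$ be the solution near zero of $cQ'(t_c)=1$. Choose $x_c\in\mathcal M$ with $t(x_c)=t_c$ and $\|x_c-x^*\|=O(1/c)$. This point satisfies all the inequalities, its active set is $J$, and $q(x_c)>0$.

The vector

$$-\nabla t+c\big(\nabla q(x_c)-\nabla q(x^*)\big)$$

is bounded in $c$ and normal to $\mathcal M$ at $x_c$. It therefore equals $\sum_{j\in S}\alpha_j\nabla a_j(x_c)$ with $|\alpha_j|\le R$, for some $R$ independent of $c$. Define

$$f=-t+R\sum_{j\in S}a_j.$$

Then

$$\nabla f(x_c)+c\nabla q(x_c)=\sum_{j\in S}(R+\alpha_j)\nabla a_j(x_c)+c\nabla q(x^*).$$

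This displays nonnegative multipliers supported on $J$. Those of $g$ sum to at most $2R|S|$. Hence, for large $c$, conditions (3a)–(3c) hold with $\epsilon=\zeta=\pi^+=0$ and $\pi^-=c-e^T\lambda$.

The Lagrangian has zero $x$-gradient at $x_c$ and agrees on $\mathcal M$ with $-t+cQ(t)$. Its Hessian form at a tangent vector $d$ is thus $cQ''(t_c)(G_i^Td)^2\ge0$. So $(x_c,0)$ is a second-order point. Finally, $\nabla f(x^*)^Tr=-G_i^Tr<0$. ∎

Algorithm Elastic-Exact of [6] computes second-order points $(x^k,\zeta_k)$ of PF$(c_k)$ with $c_k\uparrow\infty$, and stops when $\zeta_k=q(x^k)=0$. Theorem 2 has the following immediate consequence.

**Corollary 1.** *Either Algorithm Elastic-Exact stops at a strongly stationary point, or each of its accumulation points is infeasible, violates MPEC-CRCQ, or violates the Guignard condition.*

### 3.3. Boundedness of the Penalty Parameter

Algorithm Elastic-Inexact of [6] computes an $(\epsilon_k,\delta_k)$-second-order point $(x^k,\zeta_k)$ of PF$(c_k)$. It multiplies $c_k$ by a fixed factor greater than one if

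$$\zeta_k+q(x^k)\ge\omega_k, \tag{9}$$

and otherwise leaves $c_k$ unchanged. All tolerances are positive.

**Theorem 3.** *Let $\omega_k\to0$, $\delta_k/\omega_k\to0$, and $\epsilon_k/\delta_k\to0$. Suppose that $\{x^k\}$ is bounded, and that each accumulation point is feasible and satisfies MPEC-CRCQ and the Guignard condition. Then $c_k$ is eventually constant, and every accumulation point is strongly stationary.*

*Proof.* If (9) holds infinitely often, then $c_k\to\infty$, and we can choose a convergent subsequence on which (9) holds. Theorem 1 gives $\zeta_k+q(x^k)=O(\delta_k)=o(\omega_k)$ on this subsequence, a contradiction.

Thus $c_k$ is eventually constant and $\zeta_k\to0$. By (3b), the multipliers $\lambda^k$ are bounded. By (3a), so are $\tau^k$ and $\nu^k$. Every accumulation point therefore satisfies (3a) and (3c) with $\epsilon=\zeta=0$, and is strongly stationary. ∎

Feasibility of the accumulation points is automatic if $f(x^k)$ is bounded below and the objective values of PF$(c_k)$ at the iterates are bounded above [6, Theorem 7].

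### 3.4. Explicit Bounds for Polytopes

In this subsection, $g$ is affine and $X=\{x:a_j(x)\ge0\text{ for all }j\}$ is bounded. We fix $\zeta=0$ and minimize $\psi=f+cq$ over $X$. Choose constants $0<\eta\le1\le D$ and $M>0$ such that

- every vertex of $X$ has norm at most $D$;
- each of the $2m$ paired coordinates of a vertex is either zero or at least $\eta$;
- $\nabla f$ has norm at most $M$ and is $M$-Lipschitz on $X$.

Put $\gamma=\eta^2/(4D^2)$. For $x\in X$, let $V(x)$ be the subspace parallel to the smallest face of $X$ containing $x$. We assume $m\ge1$, so that $n\ge2$.

**Lemma 2.** *Suppose that the Guignard condition holds at every vertex of $X$ that is feasible for (1). Let $x\in X$ satisfy $0<q(x)\le\gamma^2/(n+1)$. Then some unit vector $d\in V(x)$ satisfies $q(d)\le-\gamma$ or $\nabla q(x)^Td\le-\gamma$.*

*Proof.* Let $F$ be the smallest face containing $x$, and let $\beta(y,z)=\nabla q(y)^Tz$. This form is symmetric and nonnegative on $X\times X$. At vertices, each value of $q$ or $\beta$ is zero or at least $\eta^2$. For convex combinations of vertices,

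$$q\Big(\sum_j s_jy_j\Big)=\sum_js_j^2q(y_j)+\sum_{j<l}s_js_l\,\beta(y_j,y_l). \tag{10}$$

If two feasible vertices $y,z$ of $F$ have $\beta(y,z)>0$, then $q(y-z)\le-\eta^2$. Since $\|y-z\|\le2D$, normalizing $y-z$ gives the first alternative.

Assume now that no such vertices exist. By (10), the feasible points of $F$ form the convex hull $F_0$ of its feasible vertices. We claim that

$$\beta(y,z)\ge\eta^2\quad\text{for every feasible vertex } y\text{ and infeasible vertex } z\text{ of }F. \tag{11}$$

Otherwise $\beta(y,z)=0$, so $z-y$ belongs to the cone $L$ at $y$. By Lemma 1(a), it is a sum of directions $d_l\in T$ that keep the constraints defining $F$ active. For small $t>0$, each $y+td_l$ is a feasible point of $F$. By convexity of $F_0$, so is $y+t(z-y)$ for small $t>0$. This contradicts (10) and proves (11).

Write $x$ as a convex combination of at most $n+1$ vertices of $F$. Let $s>0$ be the total weight of the infeasible ones. By (10), $q(x)\ge s^2\eta^2/(n+1)$, so $s\le\gamma/\eta\le1/4$.

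Thus $x=(1-s)x_0+sx_1$, where $x_0\in F_0$ and $x_1$ is a convex combination of infeasible vertices. By (11),

$$\nabla q(x)^T(x_1-x_0)=(1-2s)\beta(x_0,x_1)+2sq(x_1)\ge\eta^2/2.$$

Normalizing $x_0-x_1$ gives the second alternative. ∎

The lemma lets us restore exact complementarity after each gradient step without increasing $\psi$. The restoration resembles concave penalization for 0/1 programs [20] and pipage rounding [1], but here $X$ may have infeasible vertices. Let $P_X$ denote projection onto $X$, and let $\alpha=1/(M+c)$.

**Algorithm Elastic-Gradient**

> Choose $x^0$ feasible for (1), and $c\ge2(n+1)MD/\gamma^2$.
>
> For $k=0,1,2,\dots$:
>
> 1. Set $z=P_X(x^k-\alpha\nabla\psi(x^k))$.
> 2. While $q(z)>0$:
>    - If the projection of $-\nabla q(z)$ onto $V(z)$ has norm at least $\gamma$, move $z$ in that direction as far as $X$ allows.
>    - Otherwise, find a unit vector $d\in V(z)$ minimizing $q(d)$, and move $z$ to the endpoint of $X\cap(z+\mathbb Rd)$ with the smaller value of $\psi$.
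> 3. Set $x^{k+1}=z$.

We measure stationarity by the continuous residual

$$\chi(x)=\|x-P_X(x-\alpha\nabla\psi(x))\|/\alpha.$$

A feasible point with $\chi(x)=0$ is strongly stationary. We call a feasible point *ε-stationary* if $\chi(x)\le\epsilon$.

**Theorem 4.** *Under the assumptions of this subsection, let the Guignard condition hold at every feasible vertex of $X$. Then each inner loop ends within $n$ steps, every $x^k$ is feasible for (1), and at most*

$$4(M+c)MD/\epsilon^2$$

*iterates have $\chi(x^k)>\epsilon$. Every accumulation point is strongly stationary.*

*Proof.* We have $\|\nabla^2q\|=1$, so $\nabla\psi$ is $(1/\alpha)$-Lipschitz on $X$. By the standard projected gradient estimate, Step 1 reduces $\psi$ by at least $\alpha\chi(x^k)^2/2$.

We show inductively that the inner steps do not increase $\psi$. As long as $\psi(z)\le f(x^0)$,

$$q(z)\le 2MD/c\le\gamma^2/(n+1),$$

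so Lemma 2 applies. Note also that $c\gamma>2M$.

In the first case of Step 2, let $d$ be the unit direction of motion. Then

$$q(z+td)\le\gamma^2/3-\gamma t+t^2/2,$$

which is negative at $t=\gamma/2$. Since $q\ge0$ on $X$, the step is shorter than $\gamma/2$. Along it, the derivative of $q$ is at most $-\gamma/2$. The derivative of $\psi$ is therefore at most $M-c\gamma/2<0$.

In the second case, Lemma 2 gives $q(d)\le-\gamma$. Since $2c\gamma>M$, the function $\psi$ is concave on the chord, and one endpoint is no worse than $z$.

Each inner step lowers $\dim V(z)$, and Lemma 2 excludes $V(z)=\{0\}$ while $q(z)>0$. So there are at most $n$ inner steps, and

$$f(x^{k+1})\le f(x^k)-\alpha\chi(x^k)^2/2.$$

Summing gives $\sum_k\chi(x^k)^2\le4MD/\alpha$. The remaining assertions follow. ∎

For a 0/1 polytope we may take $\eta=1$ and $D=\sqrt n$. With the smallest admissible $c$, the number of gradient evaluations, projections, and eigenvector computations is then polynomial in $n$, $M$, and $1/\epsilon$. This count refers to exact arithmetic.

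### 3.5. An Algorithm for General Nonlinear Constraints

Without constant rank, finite termination can fail (Example 1 below). Strong stationarity can still be reached by applying the elastic variable to linearized constraints and keeping the iterates in $\mathcal C$. In this subsection, $f$ and $g$ are only $C^1$, and the merit function is $\phi_c=f+cv$. We use two kinds of trial steps from a point $x\in\mathcal C$.

A *branch step* with radius $\Delta$ selects a branch $P\ni x$ by a fixed rule. It returns $x+u$, where $u$ solves

$$\min_{u,\ \zeta\ge0}\ \nabla f(x)^Tu+c\zeta\quad\text{subject to}\quad g(x)+\nabla g(x)^Tu\ge-\zeta e,\quad x+u\in P,\quad\|u\|_\infty\le\Delta. \tag{12}$$

A *ray step* has parameters $\Delta>0$ and $\rho\ge1$. Let $\hat B$ be the set of pairs with $(G_i+H_i)^Tx\le\rho\Delta$, and obtain $\hat x$ from $x$ by setting these pairs to zero. Let $\hat N$ consist of the zero coordinates of the other pairs, and put $s(d)=\sum_{i\in\hat B}(G_i+H_i)^Td$.

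For a set $Y$ consisting of $\hat N$ and some coordinates of pairs in $\hat B$, let $W(Y)$ be the optimal value of

$$\begin{aligned}\min_{d,\ \zeta\ge0}\ \ &\nabla f(\hat x)^Td+\rho\zeta\\ \text{subject to}\ \ &g(\hat x)/\Delta+\nabla g(\hat x)^Td\ge-\zeta e,\qquad d_j=0\ (j\in Y),\\ &G_i^Td\ge0,\ \ H_i^Td\ge0\ (i\in\hat B),\qquad s(d)\le1,\qquad\|d\|_\infty\le\rho.\end{aligned} \tag{13}$$

Start with $Y=\hat N$. For each $i\in\hat B$ in turn, add to $Y$ whichever of the two coordinates of pair $i$ gives the smaller value of $W$. Return $\hat x+\Delta d$, where $d$ solves (13) for the final $Y$. This point lies in $\mathcal C$.

The procedure is the usual diving heuristic of integer programming, and needs at most $2m+1$ linear programs. Under the Guignard condition, the linear normalization $s(d)\le1$ makes backtracking unnecessary.

**Lemma 3.** *Let $x^*$ be feasible, satisfy the Guignard condition, and fail to be strongly stationary. For each $c>0$, there are integer powers of two $\rho\ge1$ and $\Delta\le1$, and a number $\omega>0$, such that the ray step from any $x\in\mathcal C$ near $x^*$ reduces $\phi_c$ by at least $\omega$.*

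*Proof.* Let $W^*(Y)$ be the value of (13) for $\hat x=x^*$, $\hat B=B$, and $\hat N=N$, with the inactive components of $g$ omitted. We claim that there is $\sigma>0$ such that, for all large $\rho$, one of the following holds:

- (A) $W^*(Y)\le-\sigma$ for every $Y$.
- (B) $W^*(N)=-\sigma$, and for every $Y$ and $i\in B$, one of the two coordinates of pair $i$ can be added to $Y$ without changing $W^*$.

Suppose first that some $d\in L$ has $s(d)=0$ and $\nabla f(x^*)^Td<0$. Scale it so that $\|d\|_\infty\le1$. It is feasible, with $\zeta=0$, for every $Y$, so (A) holds.

Otherwise, each linear program

$$w(Y)=\min\{\nabla f(x^*)^Td:\ d\in F_Y,\ s(d)\le1\}$$

has a solution, because it has no recession direction of descent. Also $w(N)<0$, since $x^*$ is not strongly stationary.

Each minimum is attained in $T$. If $w(Y)=0$, take $d=0$. If $w(Y)<0$, use Lemma 1(a) to write a solution as $\sum_ld_l$ with $d_l\in F_Y\cap T$. Every term satisfies

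$$\nabla f(x^*)^Td_l\ge w(Y)s(d_l).$$

On summing, we see that equality must hold in each term and that some $s(d_l)$ is positive. The corresponding $d_l/s(d_l)$ is a solution in $T$.

Such a solution vanishes on one coordinate of each pair in $B$. Hence (B) holds with $w$ in place of $W^*$. Finally, $W^*(Y)=w(Y)$ once $\rho$ exceeds both the $\infty$-norm of a solution and the 1-norm of its multipliers for the linearized constraints on $g$. There are finitely many sets $Y$, so the claim follows.

Fix such a $\rho\ge c$. Choose $\Delta$ so small that, for $\hat x$ near $x^*$ and $\|d\|_\infty\le\rho$,

- $\rho\Delta$ is smaller than every positive paired coordinate of $x^*$;
- the components of $g$ inactive at $x^*$ are redundant in (13);
- linearizing $f$ and $g$ at $\hat x$ changes $\phi_c(\hat x+\Delta d)$ by at most $\sigma\Delta/4$.

As $x\to x^*$ in $\mathcal C$, we eventually have $\hat B=B$ and $\hat N=N$. Moreover, $\hat x\to x^*$ and

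$$\xi:=\max_Y|W(Y)-W^*(Y)|\to0.$$

In case (B), each greedy choice increases $W^*$ by at most $2\xi$. In both cases, the final set therefore has $W(Y)\le-\sigma+(2m+1)\xi$. Since $c\le\rho$,

$$\phi_c(\hat x+\Delta d)\le f(\hat x)+\Delta W(Y)+\sigma\Delta/4\le\phi_c(x)-\sigma\Delta/2$$

for $x$ close enough to $x^*$. ∎

**Algorithm Elastic-LP**

> Choose $x\in\mathcal C$ and $c>0$.
>
> For $k=1,2,\dots$:
>
> 1. While some branch step or ray step with $\Delta,\rho^{-1}\in\{1,\tfrac12,\dots,2^{-k}\}$ reduces $\phi_c$ by at least $2^{-k}$, take such a step.
> 2. Set $x^k=x$ and $c_k=c$. If $v(x^k)>2^{-k}$, double $c$.

Each test in Step 1 uses $O((m+1)k^2)$ linear programs. The loop is finite if $f$ is bounded below on $\mathcal C$.

**Theorem 5.** *Let $f$ and $g$ be $C^1$, with $f$ bounded below on $\mathcal C$. Suppose that $\{x^k\}$ is bounded, and that each accumulation point is feasible and satisfies the piecewise error bound. Then $c_k$ is eventually constant, and every accumulation point satisfying the Guignard condition is strongly stationary.*

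*Proof.* Suppose that $c$ is doubled infinitely often. Take a subsequence of those iterations with $x^k\to x^*$. Along it, $c_k\to\infty$ and $2^{-k}<v_k:=v(x^k)\to0$.

For large $k$, the branch selected at $x^k$ contains $x^*$. It therefore contains a feasible point within $\kappa v_k$ of $x^k$. The smallest power of two $\Delta\ge\kappa v_k$ is among the radii tested.

For this radius, the value of (12) is at most $O(v_k)+c_k\,o(v_k)$. The trial point thus has merit value at most

$$f(x^k)+O(v_k)+c_k\,o(v_k)\le\phi_{c_k}(x^k)-c_kv_k/2.$$

The reduction exceeds $2^{-k}$ for large $k$, contradicting the termination of Step 1. So $c_k$ is eventually constant.

Now suppose that an accumulation point satisfies the Guignard condition but is not strongly stationary. Lemma 3 supplies fixed parameters for which the ray step gives a fixed reduction from all nearby iterates. For large $k$, this again contradicts the termination of Step 1. ∎

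If a feasible point $\bar x$ is known, begin each iteration from whichever of $x$ and $\bar x$ has the smaller merit value. Then $c_kv(x^k)\le f(\bar x)-\inf_{\mathcal C}f$. Together with Step 2, this makes every accumulation point feasible.

## 4. Discussion and Examples

### 4.1. Problems Satisfying the Guignard Condition

**Proposition 2.** *The Guignard condition holds at a feasible point $x^*$ in each of the following cases.*

*(a) MPEC-LICQ holds at $x^*$.*

*(b) The variables split as $x=(x',x'')$, the coordinates $G^Tx$ belong to $x'$, the coordinates $H^Tx$ belong to $x''$, and each $g_i$ depends on only one of the two blocks.*

*(c) The constraints are affine, $X$ is a polytope, and all its vertices are feasible for (1).*

*Proof.* Let $d\in L$.

(a) For each coordinate $j$ of a biactive pair, choose $r_j$ with $j$th entry one and orthogonal to all other active gradients. The vectors $d_jr_j$ and $d-\sum_jd_jr_j$ lie in $T$.

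(b) Both $(d',0)$ and $(0,d'')$ lie in $T$.

(c) For small $t>0$, write $x^*+td$ as a convex combination of vertices $y_l$ with positive weights. Each $y_l$ vanishes on $N$, so $y_l-x^*\in T$. ∎

Case (b) permits arbitrary degeneracy within each block and arbitrary coupling through $f$. It includes discretized obstacle problems with a free distributed control, after that control is eliminated, with separate constraints on the displacement and on the contact force. It also includes the complementarity formulation of a cardinality constraint on nonnegative variables [10]. When the constraints are affine, the constraint qualifications in Theorems 1–4 hold automatically in cases (b) and (c).

The Guignard condition does not make the weaker stationarity concepts sufficient. Consider $z\in\mathbb R^3_+$ with $z_1\perp z_2$, $z_2\perp z_3$, and $z_3\perp z_1$, written in the form (1) by copying variables. At the origin, $L$ is the orthant and $T$ is the union of its three edges. The origin is M-stationary for every objective, with multipliers $\nabla f(0)$ on the first members of the pairs and zero on the second. It is strongly stationary only if $\nabla f(0)\ge0$.

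### 4.2. The Role of the Hypotheses

The first example shows that constant rank cannot be replaced by MPEC-MFCQ in Theorem 2.

*Example 1.* Consider

$$\min\ u^2+w^2-3uw+3s\quad\text{subject to}\quad y+s\ge u^2,\quad z+s\ge w^2,\quad s\ge0,\quad 0\le y\perp z\ge0.$$

On the feasible set, $s\ge\min\{u^2,w^2\}$, so the objective is nonnegative and the origin is a global minimizer. MPEC-MFCQ holds there. So does the Guignard condition, because $L=\{d:d_y,d_z,d_s\ge0\}$.

For $c\ge3$, however, the point

$$u=w=(2c)^{-1/2},\qquad y=z=1/(2c),\qquad s=\zeta=0$$

satisfies the first-order conditions of PF$(c)$ with $\lambda=(\tfrac12,\tfrac12,2)$. On its active manifold the objective is $u^2+w^2-3uw+cu^2w^2$, whose Hessian at this point is

$$\begin{bmatrix}3&-1\\-1&3\end{bmatrix}.$$

These are infeasible second-order points converging to the origin.

One might hope to assume only that the minimizers of the given objective are strongly stationary. The next result rules out an efficient method under that assumption. Related hardness results for local solutions of bilevel programs appear in [19].

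**Theorem 6.** *Consider instances of (1) in which $X$ is a 0/1 polytope, $f$ is linear with $M=1$, the origin is feasible, and every local minimizer is strongly stationary. Unless P = NP, no polynomial-time algorithm finds, for all such instances, a strongly stationary point or a feasible point with $\chi(x)<1/(1+\sqrt n)$ for some $c>0$.*

*Proof.* Given a 3-CNF formula, introduce $t\in[0,1]$ and a variable $z_{Cl}\ge0$ for each literal $l$ of each clause $C$. Require $\sum_lz_{Cl}=t$ for every clause. For every two occurrences of opposite literals, introduce copies of the corresponding variables and make the copies complementary. Let $f=-t$.

The polytope $X$ is a pyramid over a product of simplices and has 0/1 vertices. Every nonzero feasible point yields a satisfying assignment.

Suppose that the formula is satisfiable. Then the origin is not a local minimizer, and any feasible point with $0<t<1$ can be improved by scaling. All local minimizers therefore have $t=1$, and they are strongly stationary.

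The origin is not strongly stationary, because $X\subset L$ there. To bound $\chi(0)$, let $y=P_X(-\alpha\nabla f)$, and take $z\in X$ with $t(z)=1$. The projection inequality gives

$$1-t(y)\le y^T(z-y)/\alpha\le\sqrt n\,\chi(0).$$

Also $t(y)\le\|y\|\le\chi(0)$, because $\alpha\le1$. Hence $\chi(0)\ge1/(1+\sqrt n)$.

An algorithm of the stated kind would thus return a nonzero feasible point for every satisfiable formula. ∎

Finally, the Guignard condition alone cannot support an efficient method, so some further hypothesis, such as the error bound, is needed.

*Example 2.* Given a satisfiable 3-CNF formula, minimize $t$ subject to $t^2\le1$, to $t^2\le x_i^2\le1.21t^2$ for each variable, and to

$$t(\pm x_i\pm x_j\pm x_l)+2t^2\ge0$$

for each clause, with signs given by its literals. There are no complementarity pairs.

At a nonzero feasible point, the signs of $x_i/t$ satisfy the formula, the clause constraints are inactive, and the active gradients are linearly independent. At the origin, $L$ is the whole space. The tangent cone there is symmetric and has nonempty interior, so its convex hull is also the whole space.

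The usual Guignard constraint qualification thus holds everywhere. The origin is not stationary, so finding any stationary point produces a satisfying assignment.

## A. A Technical Lemma

**Lemma 4.** *Let MPEC-CRCQ hold at $x^*$. Let $J\subset\mathcal A$, and let $S\subset J$ index a basis of $\{\nabla a_j(x^*)\}_{j\in J}$. Write $a_S=(a_j)_{j\in S}$.*

*(a) For each $j\in J$, there is a $C^2$ function $\varphi_j$ with $\varphi_j(0)=0$ and $a_j=\varphi_j\circ a_S$ near $x^*$.*

*(b) Let $x^k\to x^*$, and let $\nabla a_j(x^*)^Td^*=0$ for $j\in J$. There are $d^k\to d^*$ and bounded $w^k$ such that, for $j\in J$ and large $k$,*

$$\nabla a_j(x^k)^Td^k=0,\qquad (d^k)^T\nabla^2a_j(x^k)d^k=-\nabla a_j(x^k)^Tw^k.$$

*(c) Let $N\subset J$ and $b\in\mathcal A$, and suppose that $\nabla a_b(x^*)^Td=0$ on $F_J$. There is $K$ such that*

$$a_b(x)\le K\sum_{j\in J}|a_j(x)|$$

*for all $x$ near $x^*$ with $a_j(x)\ge0$ for $j\in\mathcal A\setminus J$.*

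*Proof.* (a) Complete $a_S$ to a local $C^2$ coordinate system by adding linear functions. By constant rank, $\nabla a_j$ stays in the span of the gradients indexed by $S$. So $a_j$ does not depend on the added coordinates.

(b) Let $d^k$ be the projection of $d^*$ onto the null space of $\nabla a_S(x^k)^T$. Let $w^k$ be the least-norm solution of the required equations for $j\in S$. Since $\nabla a_S(x^*)$ has full column rank, $d^k\to d^*$ and $w^k$ is bounded.

For $j\in J$, part (a) and the chain rule give $\nabla a_j^Td^k=0$ and

$$(d^k)^T\nabla^2a_j\,d^k=\sum_{l\in S}\partial_l\varphi_j\,(d^k)^T\nabla^2a_l\,d^k=-\nabla a_j^Tw^k.$$

(c) By the theorems of Farkas and Carathéodory,

$$-\nabla a_b(x^*)=\sum_{j\in R}\alpha_j\nabla a_j(x^*),$$

where $R\subset\mathcal A$ indexes linearly independent gradients and $\alpha_j>0$ for $j\in R\setminus J$. Part (a), applied to $R\cup\{b\}$, gives $a_b=\varphi\circ a_R$ with $\varphi(0)=0$ and $\nabla\varphi(0)=-\alpha$.

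By the mean value theorem, $a_b(x)=\sum_{j\in R}\partial_j\varphi(y)\,a_j(x)$ for some $y$ near zero. The terms with $j\notin J$ are nonpositive, and the other coefficients are bounded. ∎
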